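\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks[3]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\MSEM}{\operatorname{MSEM}}
\newcommand{\thh}{\widehat\theta}
\newcommand{\Si}{\Sigma}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Sharp Limits to Borrowing Strength in Multivariate\\ Nested-Error Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the normal multivariate nested-error regression model with $k$ responses, $m$ areas and $N$ units, we ask how much a predictor of the area means can improve on the sample means.
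Suppose that each response has its own regression coefficients, and let $f$ be $N-m$ minus the rank of the within-area centered covariates of all responses pooled together.
Call a predictor stable if its mean squared error matrix is at most a fixed multiple of that of the sample mean at all parameter values.
Under the invariant quadratic loss, a stable predictor achieves at most the fraction $\min(1,f/k)$ of the improvement of the Bayes predictor, at every parameter value and sample size.
This fraction is attained asymptotically, uniformly in the parameters and on average over areas, when $k$ and the number of coefficients per response are negligible relative to $N-m$ and to the average number of areas sharing a sample size.
For $m\ge3$, the sample means are admissible if and only if $f=0$, which can occur while each response alone has arbitrarily many residual degrees of freedom.
We also give a minimax bound under bounded condition numbers, and the exact minimax standardized expected length of confidence intervals for a linear combination involving all responses.
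\end{abstract}

\section{Introduction}

Small area estimation replaces the sample mean of an area by a predictor that borrows strength from the other areas.
For unit-level data, the standard tool is the empirical best linear unbiased predictor (EBLUP) in the nested-error regression model of Battese, Harter and Fuller (1988), whose mean squared error was approximated by Prasad and Rao (1990).
The multivariate nested-error regression (MNER) model was studied by Fuller and Harter (1987) and Datta, Day and Basawa (1999).
For recent work in which each response has its own covariates, see Acero, Morales and Molina (2026).

\medskip
Ito and Kubokawa (2018) treated the MNER model with fully unknown `between' and `within' covariance matrices $\Psi$ and $\Si$.
They showed that the mean squared error matrix (MSEM) of their EBLUP exceeds that of the Bayes predictor by $O(m^{-1})$, and they gave a corrected confidence interval for a linear combination of the responses.
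These results concern a fixed parameter value, with the number $k$ of responses and the number $s$ of regression coefficients bounded.
One detail suggests a limit to any uniform extension.
Their estimator of $\Si$ has the divisor $N-m-s_0$, where $s_0$ is the rank of the stacked within-area design.
Thus a \emph{scalar} coefficient is charged a whole \emph{$k$-variate} observation.
Since there are $k(N-m)$ scalar within-area contrasts, one would expect that a better method needs to pay only $1/k$ of this price.

\medskip
In this paper, we show that the full price must be paid by every predictor which is \emph{stable}, meaning that its MSEM never exceeds a fixed multiple of that of the sample mean.
The multiple may be as large as one likes.
Suppose that each response has its own coefficients, and let $f$ be the within-area degrees of freedom left after the covariates of all responses have been removed together.
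For covariates in general position, $f=\max(N-m-s_0,0)$.
Under the invariant quadratic loss, we prove that
\begin{equation}
\text{improvement of a stable predictor}\ \le\ \min(1,f/k)\times\text{improvement of the Bayes predictor}
\label{eqn:intro}
\end{equation}
at every parameter value, including well-conditioned ones such as $\Psi=\Si=I$.
We also construct a stable predictor that attains the bound, on average over areas, with a uniform error tending to zero when $(k+s/k)\{K/m+1/(N-m)\}\to0$.
Here $K$ is the number of distinct area sample sizes.

The transition can be abrupt.
Take two units per area and $k$ covariates in general position for each of the $k$ responses.
With $m=k^2$ areas, the sample mean is the only stable predictor.
With $m=k^2+k$ areas, the whole improvement of the Bayes predictor is available as $k\to\infty$.

\medskip
The closest earlier results belong to shrinkage estimation, where the matrix version of the problem goes back to Efron and Morris (1972).
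Ch\'etelat and Wells (2012) showed that the usual estimator of a normal mean can be improved under the invariant loss even if the available Wishart matrix is singular; see Foroushani and Nkurunziza (2023) for a correction to the proof and Tsukuma and Kubokawa (2015) for mean matrices.
Their estimators shrink within the column space of the Wishart matrix, and their results are sufficient conditions for dominance.
We show that this form is necessary for bounded risk.
We also show that unknown regression coefficients reduce the permitted space, possibly to zero, and that a single common slope is enough to do so when $k>N-m$.
Shrinkage estimation of large variance component matrices themselves was studied by Xie and Johnstone (2026).
We do not know of an earlier bound like (\ref{eqn:intro}).
The use of nearly singular covariance matrices to obtain finite-sample impossibility results appears, for tests, in Preinerstorfer and P\"otscher (2016).

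\medskip
The same number $f$ governs confidence intervals.
For a linear combination involving all responses, Student's interval with $f$ degrees of freedom minimizes the worst-case standardized expected length among intervals with guaranteed coverage.
If $f=0$, this length is infinite for every such interval.

\medskip
Section \ref{sec:stable} describes the form of stable predictors and settles the admissibility of the sample means.
Section \ref{sec:gain} gives the bound (\ref{eqn:intro}), its attainment, and a version for arbitrary predictors under bounded condition numbers.
Section \ref{sec:ci} treats confidence intervals, and Section \ref{sec:ex} gives examples.
All proofs are in Section \ref{sec:proof}.

\section{Stable Prediction}
\label{sec:stable}

The MNER model is
\begin{equation}
y_{ij}=X_{ij}^\top\beta+v_i+\ep_{ij},\qquad i=1,\ldots,m,\quad j=1,\ldots,n_i,
\label{eqn:model}
\end{equation}
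where $X_{ij}$ is a known $s\times k$ matrix, and $v_i\sim\Nc_k(0,\Psi)$ and $\ep_{ij}\sim\Nc_k(0,\Si)$ are all independent.
The parameter $\omega=(\beta,\Psi,\Si)$ ranges over all $\beta\in\Rb^s$ and all positive definite $\Psi$ and $\Si$.
Let $N=\sum_in_i$ and assume that $\nu=N-m\ge1$.
Bars denote area averages.
We predict $\theta_a=\bar X_a^\top\beta+v_a$, and a predictor $\thh_a$ is any measurable function of the data.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the order of nonnegative definiteness.
Row and column spaces are denoted by $\row(\cdot)$ and $\col(\cdot)$.
The letter $C$ denotes absolute constants.

\medskip
An orthogonal transformation within each area takes the data to the vectors $z_i=\sqrt{n_i}\,\bar y_i$ and a $\nu\times k$ matrix $W$ of within-area contrasts, where
\begin{equation}
z_i=\sqrt{n_i}\,\bar X_i^\top\beta+e_i,\qquad W=M(\beta)+E.
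\label{eqn:canon}
\end{equation}
Here $e_i\sim\Nc_k(0,\Om_i)$ for $\Om_i=n_i\Psi+\Si$, and $M$ is a known linear map.
The rows of $E$ are independent $\Nc_k(0,\Si)$, and $E$ is independent of all $(z_i,\theta_i)$.

We describe a predictor by its correction $d_a=\sqrt{n_a}(\bar y_a-\thh_a)$ to the sample mean.
The Bayes predictor $\Ex[\theta_a\mid y]$, which uses the true $\omega$, has the correction $d_a^*=\Si\Om_a^{-1}e_a$.
Let $\MSEM(\thh_a)=\Ex[(\thh_a-\theta_a)(\thh_a-\theta_a)^\top]$, so that $\MSEM(\bar y_a)=\Si/n_a$.
The relative improvements of $\thh_a$ and of the Bayes predictor over $\bar y_a$ are
$$
\Delta_a=1-\frac{n_a}{k}\tr\{\Si^{-1}\MSEM(\thh_a)\}\quad\text{and}\quad
\Gamma_a=\frac1k\tr(\Om_a^{-1}\Si)\in(0,1).
$$
When $\Si=I$, $100\Delta_a$ is the percentage improvement over the sample mean reported in the simulations of Ito and Kubokawa (2018).
By orthogonality of the conditional expectation,
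\begin{equation}
\Gamma_a-\Delta_a=k^{-1}\Ex|\Si^{-1/2}(d_a-d_a^*)|^2 .
\label{eqn:regret}
\end{equation}
We write $\Delta$ and $\Gamma$ for the averages of $\Delta_a$ and $\Gamma_a$ over the $m$ areas.

\medskip
We call $\thh_a$ \emph{stable} if there is a finite $c$, which may depend on the design, such that
$$
\MSEM(\thh_a)\preceq c\,\MSEM(\bar y_a)\quad\text{for all }\omega.
$$
Equivalently, $\inf_\omega\Delta_a>-\infty$.
Thus an unstable predictor is worse than the sample mean by an arbitrarily large factor, for suitable linear combinations and parameter values.

\begin{thm}
\label{thm:form}
In model {\rm (\ref{eqn:model})} with any design, every stable predictor satisfies
$$
\bar y_a-\thh_a\ \in\ \bigcap_{b\in\Rb^s}\row\{W-M(b)\}\quad\text{with probability one.}
$$
\end{thm}

The correction must therefore be a linear combination of the within-area residuals for \emph{every} value $b$ of the coefficients, however badly $b$ fits the data.
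To evaluate the intersection, we mainly use the following condition.

\medskip
(A)\ Each response has its own coefficients.
That is, $\beta=(\beta_1^\top,\ldots,\beta_k^\top)^\top$ with $\beta_t\in\Rb^{p_t}$ and $p_t\le N$, and the $t$-th component of $X_{ij}^\top\beta$ is $x_{ijt}^\top\beta_t$.

\medskip
The covariates in (A) are arbitrary and may be shared between responses.
Under (A), we have $M(\beta)=(U_1\beta_1,\ldots,U_k\beta_k)$, where the $\nu\times p_t$ matrix $U_t$ consists of the within-area contrasts of the $x_{ijt}$.
Let
$$
U=(U_1,\ldots,U_k),\qquad f=\nu-\rank U,\qquad R=\Pi^\top W,
$$
where the $f$ columns of $\Pi$ are an orthonormal basis of $\col(U)^\perp$.
The rows of $R=\Pi^\top E$ are independent $\Nc_k(0,\Si)$.
They represent the unrestricted residuals of Zellner (1963).
The rank $s_0$ used by Ito and Kubokawa (2018) is $\sum_t\rank U_t$, so that $f=N-m-s_0$ whenever the spaces $\col(U_t)$ are linearly independent.

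\begin{thm}
\label{thm:adm}
Consider the loss $\sum_in_i(\thh_i-\theta_i)^\top\Si^{-1}(\thh_i-\theta_i)$, and identify predictors that agree almost surely.

{\rm (1)} Under {\rm (A)}, every stable predictor satisfies $\bar y_a-\thh_a\in\row(R)$.
If $f=0$, then $\bar y_a$ is the only stable predictor, and $(\bar y_1,\ldots,\bar y_m)$ is admissible.

{\rm (2)} Under {\rm (A)}, if $f\ge1$ and $m\ge3$, then $(\bar y_1,\ldots,\bar y_m)$ is inadmissible.

{\rm (3)} Instead of {\rm (A)}, suppose that $M(\beta)=\beta_0U_0$, where $\beta_0$ is one scalar component of $\beta$ and $\rank U_0=\nu<k$.
Then $\bar y_a$ is the only stable predictor, and $(\bar y_1,\ldots,\bar y_m)$ is admissible.
\end{thm}

Part (3) describes one unit-level covariate per response, with a common slope.
If the slope were known, the proof of (2) would apply to $W-\beta_0U_0$.
Hence one scalar nuisance parameter can remove the Stein effect from a problem of dimension $mk$.

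\section{Evaluation of the Attainable Improvement}
\label{sec:gain}

We begin with the bound, which involves no asymptotics.

\begin{thm}
\label{thm:bound}
Under {\rm (A)}, every stable predictor satisfies $\Delta_a\le\min(1,f/k)\,\Gamma_a$ at every $\omega$.
\end{thm}

In particular, an EBLUP that exceeds this bound at a single parameter value is unstable, whichever estimators of $\Psi$ and $\Si$ it uses.

\medskip
We next construct a predictor that attains the bound.
Its correction has to lie in $\row(R)$, but $R$ may have too few rows to estimate $\Si$.
We therefore take the directions of shrinkage from $R$ and the weights from the remaining data.

The weights use the following fit.
Let $Y$ be an $n\times k$ matrix, $n\ge k$, with independent normal rows of common covariance and with mean $M_Y(\beta)$, where $M_Y$ is a known linear map.
For $b,b'\in\mathbb Q^s$, put
\begin{equation}
\begin{gathered}
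S(b)=\{Y-M_Y(b)\}^\top\{Y-M_Y(b)\},\\
T(b,b')=\tr\big[\{S(b)-S(b')\}\{S(b)+S(b')\}^{-1}\big],\qquad
T^*(b)=\sup_{b'\in\mathbb Q^s}T(b,b').
\end{gathered}
\label{eqn:fit}
\end{equation}
Almost surely, all these $S(b)$ are positive definite.
Let $\hat b$ be the first point, in a fixed enumeration of $\mathbb Q^s$, with $T^*(\hat b)<\inf T^*+1/n$.
The fitted residual is $Y-M_Y(\hat b)$, and the fitted covariance is $S(\hat b)/n$.
The statistic $T$ is a bounded substitute for $\log\det S(b)-\log\det S(b')$.
This idea is borrowed from the $\rho$-estimators of Baraud, Birg\'e and Sart (2017).
It is needed because the likelihood can be unbounded.

\medskip
Group the areas by the value of $n_i$, and let $K$ be the number of groups.
For a group of $m'$ areas, put
$$
\eta'=(k+s/k)(1/m'+1/\nu),\qquad h=\min(f,k).
$$
If $h=0$ or $\eta'>1/2$, use the sample means in this group.
Otherwise, let $R_h$ consist of the first $h$ rows of $R$.
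Complete the first $h$ columns of $\Pi$ to an orthogonal matrix by adding columns $\Pi'$, and let $\widehat\Si$ be the fitted covariance of $\Pi'^\top W$, which has $\nu-h\ge\nu/2\ge k$ rows.
Let $\widehat E$ and $\widehat\Om$ be the fitted residual and covariance of the $m'\times k$ matrix whose rows are the $z_i^\top$ of the group.
With $\la=(\eta')^{3/10}$ and $L=2\la^{-1/2}$, define
\begin{equation}
A=\frac1{\sqrt{m'k}}\,\widehat E\,\widehat\Om^{-1}R_h^\top\Big(\frac1kR_h\widehat\Si^{-1}R_h^\top+\la I\Big)^{-1},
\qquad D=\sqrt{m'/k}\,[A]_LR_h ,
\label{eqn:pred}
\end{equation}
where $[A]_L$ is obtained by replacing each singular value $\sigma$ of $A$ with $\min(\sigma,L)$.
The rows of $D$ are the corrections $d_i^\top$ for the group.
If $h=k$, and $\la$ and the truncation are omitted, then $D=\widehat E\,\widehat\Om^{-1}\widehat\Si$, which has the usual form of the EBLUP.

\begin{thm}
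\label{thm:attain}
Under {\rm (A)}, the predictor just defined is stable in every area, and for all $\omega$,
$$
\Delta\ \ge\ \min(1,f/k)\,\Gamma-C\eta^{1/10},\qquad\text{where}\quad
\eta=\Big(k+\frac sk\Big)\Big(\frac Km+\frac1{N-m}\Big).
$$
\end{thm}

Thus the fraction $\min(1,f/k)$ is sharp when $\eta\to0$, with no further condition on the covariates or on the eigenvalues of $\Psi$ and $\Si$.
The construction serves to prove sharpness.
We do not claim that the exponent $1/10$ is optimal, or that (\ref{eqn:fit}) can be computed efficiently.

\medskip
Stability refers to all positive definite $\Si$.
The next theorem shows that the obstruction is already present when the condition number $\cond(\Si)$ is polynomial in the size and conditioning of the design.
Let $X_{(t)}$ be the $N\times p_t$ matrix with rows $x_{ijt}^\top$, and put $\xi=1+\|U^+\|\max_t\|X_{(t)}\|$, where $U^+$ is the Moore--Penrose inverse.

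\begin{thm}
\label{thm:cond}
Assume {\rm (A)} and $f<k$. For every predictor, stable or not, and every $\kappa\ge2$,
$$
\sup_{\omega:\ \cond(\Si)\le\kappa}(\Gamma-\Delta)\ \ge\ 1-\frac{f+1}k-C\Big(\frac{\xi^2k^3N^4}{m^2\kappa}\Big)^{1/6}.
$$
\end{thm}

If $f<k$, then $s\ge\nu-k$, and hence $1/k\le\eta$.
Since $\Gamma-\Delta\ge0$ always holds, Theorems \ref{thm:attain} and \ref{thm:cond} give the minimax regret under (A).
Whenever $\eta\to0$ and $m^2\kappa/(\xi^2k^3N^4)\to\infty$,
$$
\inf_{\thh_1,\ldots,\thh_m}\ \sup_{\omega:\ \cond(\Si)\le\kappa}(\Gamma-\Delta)=\max(1-f/k,\,0)+o(1).
$$

\section{Confidence Interval for Linear Combination with Guaranteed Coverage Probability}
\label{sec:ci}

Fix $\ell\in\Rb^k$ and $\alpha\in(0,1)$.
Call an interval $\mathcal I$ \emph{valid} if $P(\ell^\top\theta_a\in\mathcal I)\ge1-\alpha$ for all $\omega$.
As in Ito and Kubokawa (2018), the probability is taken over both the random effects and the errors.
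Writing $|\mathcal I|$ for the length, put
$$
\Lambda(\mathcal I)=\sup_\omega\frac{\Ex|\mathcal I|}{(\ell^\top\Si\ell/n_a)^{1/2}}.
$$
Let $t_{f,\alpha/2}$ be the upper $\alpha/2$ point of Student's distribution with $f$ degrees of freedom, and let $\chi_f$ be the square root of a $\chi^2_f$ variable.

\begin{thm}
\label{thm:ci}
Assume {\rm (A)} and that no component of $\ell$ is zero.
If $f=0$, every valid interval has $\Lambda(\mathcal I)=\infty$.
If $f\ge1$, then
$$
\min_{\mathcal I\ {\rm valid}}\Lambda(\mathcal I)=2\,t_{f,\alpha/2}\,\Ex[\chi_f]/\sqrt f,
$$
and the minimum is attained by $\ell^\top\bar y_a\pm t_{f,\alpha/2}|R\ell|/\sqrt{fn_a}$.
\end{thm}

The Bayes interval with known $\omega$ has length at most $2z_{\alpha/2}(\ell^\top\Si\ell/n_a)^{1/2}$, where $z_{\alpha/2}$ is the normal quantile.
So the theorem also bounds the worst-case ratio to that length.
For $f=1$ and $\alpha=0.05$, the ratio exceeds $5$ for every valid interval, however large $m$ and $N-m$ are.

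\section{Illustrative Examples}
\label{sec:ex}

{\bf [1]\ Response-specific covariates}.\ \
Let $n_i=2$, so that $\nu=m$.
Give each response an intercept and $p$ unit-level covariates, and let all covariate values be drawn from a distribution with a joint density.
Then $f=\max(m-kp,0)$ almost surely.
For $m=400$ and $k=p=20$, each response alone has $380$ residual degrees of freedom within areas.
Nevertheless $f=0$, and the sample means are admissible.

More generally, take $p=k$ and $m=k^2+\lfloor ck\rfloor$ for a fixed $c\ge0$.
Then $\eta=O(1/k)$, and the largest improvement of a stable predictor is $\min(1,c)\Gamma+o(1)$ as $k\to\infty$.
For every $c$, there are about $2k^3$ scalar observations and about $2k^2$ parameters, so that counting parameters does not reveal the transition.

\bigskip
{\bf [2]\ Shared covariates}.\ \
In the land price analysis of Ito and Kubokawa (2018), the three responses have the same covariates, and only two of these vary within areas.
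Hence $f\ge N-m-2$, and Theorem \ref{thm:bound} imposes no restriction once $N-m\ge5$.
More generally, their assumption of bounded $k$ and $s$ gives $f\ge k$ as soon as $N-m\ge k+s$.
Our bounds therefore do not conflict with their expansions.

\bigskip
{\bf [3]\ No covariates}.\ \
Take $m=1$ and $X_{ij}=0$.
Given $\theta_1$, we observe a normal vector with mean $\theta_1$ and an independent Wishart matrix $W^\top W$, as in Ch\'etelat and Wells (2012).
An estimator whose invariant risk is bounded over all $(\theta_1,\Si)$ is stable.
By Theorem \ref{thm:form}, it can shrink only within the column space of $W^\top W$.

\section{Proofs}
\label{sec:proof}

Two of the proofs use the covariance matrices $\Si=(I+\tau\ell\ell^\top)^{-1}$ with $\tau>0$.
For these, the density of $y=(W,z_1,\ldots,z_m)$ is a constant multiple of
\begin{equation}
p_\tau=(1+\tau|\ell|^2)^{\nu/2}\exp\Big(-\frac{\|E\|_F^2+\tau|E\ell|^2}2\Big)
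\prod_{i=1}^m(\det\Om_i)^{-1/2}\exp\Big(-\frac{e_i^\top\Om_i^{-1}e_i}2\Big),
\label{eqn:dens}
\end{equation}
where $E$ and $e_i$ are the functions of $(y,\beta)$ defined by (\ref{eqn:canon}).
The constant depends only on $N$ and $k$.

\bigskip
{\bf Proof of Theorem \ref{thm:form}}.\ \
Write $d=d_a(y)$, and take $\Psi=I$ and $\Si=(I+\tau\ell\ell^\top)^{-1}$.
Since $\ell^\top\Si\ell\le1/\tau$, stability gives $\Ex(\ell^\top d)^2\le2(1+c)/\tau$ for all $\ell$ and $\beta$.
Let $\varpi$ be the standard normal density on $\Rb^{k+s}$, and put
$$
J_\tau(y)=\int\{\ell^\top d(y)\}^2\,p_\tau\,\varpi(\ell,\beta)\,d\ell\,d\beta .
$$
Then $\int J_\tau(y)\,dy\to0$ as $\tau\to\infty$ through the integers.
By Fatou's lemma,
\begin{equation}
\liminf_{\tau\to\infty}J_\tau(y)=0\quad\text{for almost every }y.
\label{eqn:fatou}
\end{equation}

Next, consider $F_W(\ell,\beta)=\{W-M(\beta)\}\ell\in\Rb^\nu$ for $\ell\ne0$.
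Its derivative with respect to $W$ is surjective.
The parametric form of Sard's theorem states that, if $0$ is a regular value of a smooth map of two arguments, then it is a regular value of the map in the second argument for almost every value of the first (Guillemin and Pollack, 1974, Chapter 2, Section 3).
Thus, for almost every $W$, the derivative of $F_W$ in $(\ell,\beta)$ is surjective at every zero of $F_W$.

Fix $y$ with this property and with (\ref{eqn:fatou}).
Suppose that $d\notin\row\{W-M(b)\}$ for some $b$.
Then there is an $\ell_0$ with $F_W(\ell_0,b)=0$ and $\ell_0^\top d\ne0$.
By surjectivity, the $\nu$ components of $F_W$ can be completed to a smooth coordinate system near $(\ell_0,b)$.
Hence, in a small fixed neighborhood of this point, the set $\{|F_W|\le\tau^{-1/2}\}$ has volume at least $c_1\tau^{-\nu/2}$ for large $\tau$.
On this set, the integrand of $J_\tau$ is at least $c_2\tau^{\nu/2}$, by (\ref{eqn:dens}) and $n_iI\preceq\Om_i\preceq(n_i+1)I$.
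Here $c_1,c_2>0$ do not depend on $\tau$.
So $J_\tau(y)\ge c_1c_2$ for all large $\tau$, which contradicts (\ref{eqn:fatou}).
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:adm}}.\ \
(1) If $f\ge k$, then $\row(R)=\Rb^k$ almost surely.
Let $f<k$.
Almost surely, $\row(R)$ contains no coordinate vector, so that the vectors with no zero component are dense in the null space of $R$.
Let $\ell$ be such a vector.
Since $\Pi^\top W\ell=0$, we can write $W\ell=\sum_tU_t\gamma_t$.
Taking $b_t=\gamma_t/\ell_t$ gives $\{W-M(b)\}\ell=0$, and so $\ell^\top d_a=0$ by Theorem \ref{thm:form}.
By density, $d_a\in\row(R)$.
For $f=0$, this says that $d_a=0$.
A predictor whose risk is at most the constant risk $mk$ of the sample means is stable in every area, and admissibility follows.

\medskip
(2) We apply James--Stein shrinkage to the first response and extend it along a residual.
Let $r^\top$ be the first row of $R$, let $Q=\sum_iz_{i1}^2$, and take $d_i=c\,r_1z_{i1}r/Q$.
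Put $u_i=\sqrt{n_i}(\bar y_i-\theta_i)$, so that the loss is $\sum_i|\Si^{-1/2}(u_i-d_i)|^2$.
The vector $r$ is independent of all $(z_i,u_i)$, and
$$
\Si^{-1}\Ex[r_1r]=(1,0,\ldots,0)^\top,\qquad \Ex[r_1^2\,r^\top\Si^{-1}r]=(k+2)\Si_{11}.
$$
Stein's identity, applied given the $\theta_i$, yields $\Ex[\sum_iu_{i1}z_{i1}/Q]=(m-2)\Si_{11}\Ex[1/Q]$, which is finite for $m\ge3$.
Hence the risk is
$$
mk+\{(k+2)c^2-2(m-2)c\}\,\Si_{11}\Ex[1/Q].
$$
This is less than $mk$ for $c=(m-2)/(k+2)$.

\medskip
(3) Choose a nonsingular matrix $V$ with $U_0V=(I_\nu,0)$.
Partition $WV=(A,B)$ and $d_a^\top V=(g_1^\top,g_2^\top)$ in the same way.
By Theorem \ref{thm:form}, $(g_1^\top,g_2^\top)\in\row(A-bI,B)$ for every real $b$.
Thus $g_2^\top=g_1^\top(A-bI)^{-1}B$ for all large $b$.
Expanding in powers of $1/b$ gives $g_2=0$ and $g_1^\top A^jB=0$ for all $j\ge0$.
Let $w$ be the first column of $B$.
The polynomial $\det(w,Aw,\ldots,A^{\nu-1}w)$ is nonzero when $A$ is a cyclic shift and $w$ is a coordinate vector, so it is nonzero almost surely.
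Hence $g_1=0$ and $d_a=0$.
Admissibility follows as in (1).
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:bound}}.\ \
Let $P$ be the orthogonal projection onto $\row(R\Si^{-1/2})$.
The entries of $R\Si^{-1/2}$ are independent standard normal, so that $\Ex P=\min(1,f/k)I$.
Also, $P$ is independent of $d_a^*$.
By Theorem \ref{thm:adm}(1), $(I-P)\Si^{-1/2}d_a=0$.
Since $\Ex|\Si^{-1/2}d_a^*|^2=k\Gamma_a$, it follows from (\ref{eqn:regret}) that
$$
\Gamma_a-\Delta_a\ge k^{-1}\Ex|(I-P)\Si^{-1/2}d_a^*|^2=\{1-\min(1,f/k)\}\Gamma_a ,
$$
which is the assertion.
\hfill$\Box$

\bigskip
For Theorem \ref{thm:attain} we need four lemmas.
The fit (\ref{eqn:fit}) may be very inaccurate in a few directions.
We therefore measure errors by
$$
\rho(A)=\sum_j\min\{1,\sigma_j(A)^2\}=\min_B\{\rank B+\|A-B\|_F^2\},
$$
where the $\sigma_j(A)$ are the singular values.
The second equality follows from the Eckart--Young theorem, and it gives
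\begin{equation}
\begin{gathered}
\rho(A+B)\le2\rho(A)+2\rho(B),\qquad \rho(A+B)\le\rho(A)+\rank B,\\
\rho(AB)\le\max(1,\|B\|^2)\rho(A),\qquad \rho(BA)\le\max(1,\|B\|^2)\rho(A).
\end{gathered}
\label{eqn:rho}
\end{equation}
Splitting the singular values at $1/2$, we can also write
\begin{equation}
A=A'+A'',\qquad \|A'\|\le1/2,\quad\|A'\|_F^2\le\rho(A),\quad\rank A''\le4\rho(A).
\label{eqn:split}
\end{equation}

\begin{lem}
\label{lem:rho}
{\rm (1)} If $Q^\top Q=I$ and $H$ has the same size as $Q$ and full column rank, then
$$
\rho\{(H^\top H)^{-1}-I\}+\rho\{H(H^\top H)^{-1}-Q\}\le C\rho(H-Q).
$$

{\rm (2)} If $\|A_0\|\le L-1$, then $\|[A]_L-A_0\|_F^2\le8L^2\rho(A-A_0)$.
\end{lem}

{\bf Proof}.\ \
(1) Split $H-Q=A'+A''$ as in (\ref{eqn:split}), and put $H_1=Q+A'$.
The singular values of $H_1$ lie in $[1/2,3/2]$, and $\|H_1^\top H_1-I\|_F\le3\|A'\|_F$.
So both $(H_1^\top H_1)^{-1}-I$ and $H_1(H_1^\top H_1)^{-1}-Q$ have Frobenius norm at most $C\|A'\|_F$.
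Replacing $H_1$ by $H$ changes $H_1^\top H_1$, and hence its inverse, by a matrix of rank at most $2\rank A''$.
It changes $H_1(H_1^\top H_1)^{-1}$ by a matrix of rank at most $3\rank A''$.
Now use (\ref{eqn:rho}).

(2) If $\sigma_j(A)>L$, then $\sigma_j(A-A_0)>1$.
Thus $\rank([A]_L-A)\le\rho(A-A_0)$, which gives $\rho([A]_L-A_0)\le2\rho(A-A_0)$.
Since $\|[A]_L-A_0\|\le2L$, its squared Frobenius norm is at most $4L^2\rho([A]_L-A_0)$.
\hfill$\Box$

\begin{lem}
\label{lem:width}
Let $G$ be $n\times k$ with independent $\Nc(0,1/n)$ entries.
Let $M_Y:\Rb^s\to\Rb^{n\times k}$ be linear, and let $P_b$ be the orthogonal projection onto $\col\{M_Y(b)\}$.
Then $\Ex\sup_b\|P_bG\|_F^2\le C(s+k^2)/n$.
\end{lem}

{\bf Proof}.\ \
We may assume that $M_Y\ne0$.
Let $\mathcal V$ be the set of matrices $M_Y(b)B$ of unit Frobenius norm, where $B$ is $k\times k$.
Then $\sup_b\|P_bG\|_F=\sup_{V\in\mathcal V}\tr(V^\top G)$.
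Put $q=s+k^2$.
Covering numbers of polynomial images such as $\mathcal V$ were studied by Zhang and Kileel (2023).
To avoid a logarithm of the ambient dimension, we use the half-spaces $\mathcal H_V=\{g:\tr(V^\top g)>0\}$ and the following three standard results.

First, by Warren's theorem, $j\ge q$ polynomials of degree at most two in $q$ real variables have at most $(16ej/q)^q$ sign patterns (Goldberg and Jerrum, 1995, Section 2).
For fixed $g$, $\tr\{B^\top M_Y(b)^\top g\}$ is such a polynomial in $(b,B)$.
So the class $\{\mathcal H_V:V\in\mathcal V\}$ has Vapnik--Chervonenkis dimension at most $Cq$.

Second, a class of indicators of dimension $q'$ has an $\ep$-net of size $(2/\ep)^{Cq'}$ in $L^2$ of any probability measure, for $0<\ep<1$ (Vershynin, 2018, Theorem 8.3.18).
The Gaussian measure of the symmetric difference of $\mathcal H_V$ and $\mathcal H_{V'}$ is the angle between $V$ and $V'$ divided by $\pi$, which is at least $\|V-V'\|_F/\pi$.
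Hence the Frobenius covering number $\mathcal N(\ep)$ of $\mathcal V$ is at most $(C/\ep)^{Cq}$ for $0<\ep\le2$.

Third, Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) gives
$$
\Ex\sup_{V\in\mathcal V}\tr(V^\top G)\le\frac C{\sqrt n}\int_0^2\sqrt{\log\mathcal N(\ep)}\,d\ep\le C\sqrt{q/n}.
$$
The supremum is a $1$-Lipschitz function of $G$, so its variance is at most $1/n$ by the Gaussian Poincar\'e inequality.
\hfill$\Box$

\begin{lem}
\label{lem:fit}
Let $Y=M_Y(\beta)+\sqrt n\,G\Om^{1/2}$, where $n\ge k$, $G$ is as in Lemma {\rm\ref{lem:width}} and $\Om$ is positive definite.
With $\hat b$ defined after {\rm (\ref{eqn:fit})}, put
$$
H=n^{-1/2}\{Y-M_Y(\hat b)\}\Om^{-1/2},\qquad Q=G(G^\top G)^{-1/2}.
$$
Then $\Ex\|G-Q\|_F^2\le2k^2/n$ and $\Ex\rho(H-Q)\le C(s+k^2)/n$.
\end{lem}

{\bf Proof}.\ \
Put $B=(G^\top G)^{1/2}$.
Then $\|G-Q\|_F^2=\|B-I\|_F^2\le\|G^\top G-I\|_F^2$, and the last quantity has mean $k(k+1)/n$.
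This proves the first claim.
Together with Lemma \ref{lem:width}, it shows that $\delta=\sup_b\|P_bQ\|_F^2$ satisfies $\Ex\delta\le C(s+k^2)/n$.

Fix $b\in\mathbb Q^s$, and write $P=P_{\beta-b}$ and $H_b=n^{-1/2}\{Y-M_Y(b)\}\Om^{-1/2}B^{-1}$.
The columns of $H_b-Q$ lie in the range of $P$.
Therefore
\begin{equation}
H_b-Q=PH_b-PQ,\qquad H_b^\top H_b=I-F+V,
\label{eqn:Hb}
\end{equation}
where $F=Q^\top PQ$ and $V=H_b^\top PH_b$.
Note that $0\preceq F\preceq I$ and $\tr F\le\delta$.
The formula for $T$ also makes sense with $\beta$ as an argument.
It is unchanged when both residual matrices are multiplied on the right by the same nonsingular matrix.
Hence $T(b,\beta)=k-2\tr(2I-F+V)^{-1}$.
Also,
$$
\tr(2I-F+V)^{-1}-\tr(2I+V)^{-1}=\tr\{F(2I+V)^{-1}(2I-F+V)^{-1}\}\le\tfrac12\tr F .
$$
Since $x/(2+x)\ge\min(1,x)/3$ for $x\ge0$, we obtain
\begin{equation}
T(b,\beta)\ge\tr\{V(2I+V)^{-1}\}-\delta\ge\tfrac13\rho(PH_b)-\delta .
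\label{eqn:T}
\end{equation}
In particular, $T(\beta,b')=-T(b',\beta)\le\delta$ for all $b'\in\mathbb Q^s$.

For any $\ep>0$, there is a rational $b$ with $S(b)\preceq(1+\ep)S(\beta)$.
We have $T(b,b')=\sum_j\tanh(\frac12\log\mu_j)$, where the $\mu_j$ are the eigenvalues of $S(b')^{-1}S(b)$.
So this $b$ satisfies $T(b,b')\le T(\beta,b')+k\ep$ for all $b'$.
Thus $\inf T^*\le\delta$.
By continuity in the second argument, $T(\hat b,\beta)\le T^*(\hat b)\le\delta+1/n$.
Now (\ref{eqn:T}) and (\ref{eqn:Hb}) give $\rho(H_{\hat b}-Q)\le C(\delta+1/n)$.

Finally, $H-Q=(H_{\hat b}-Q)B+(G-Q)$.
Splitting $B-I$ as in (\ref{eqn:split}) gives
$$
\rho\{(H_{\hat b}-Q)B\}\le\tfrac94\rho(H_{\hat b}-Q)+4\|B-I\|_F^2 .
$$
The second claim follows by (\ref{eqn:rho}) on taking expectations.
\hfill$\Box$

\begin{lem}
\label{lem:ridge}
Let $R_0$ be $h\times k$, $1\le h\le k$, with independent $\Nc(0,1/k)$ entries.
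For $0<\la\le1$, put $\Xi=(R_0R_0^\top+\la I)^{-1}$.
Then $\la\Ex\tr\Xi\le2k\la^{1/3}$.
\end{lem}

{\bf Proof}.\ \
Put $x=\la\Ex\tr\Xi$.
Gaussian integration by parts in the entries of $R_0$ gives
$$
k\,\Ex\tr(R_0^\top\Xi R_0)=\Ex\big[\{k-\tr(R_0^\top\Xi R_0)\}\tr\Xi-\tr(R_0^\top\Xi^2R_0)\big].
$$
Here $\tr(R_0^\top\Xi R_0)=h-\la\tr\Xi$ and $\tr(R_0^\top\Xi^2R_0)\le\tr\Xi$.
So $k^2\ge\Ex[\la(\tr\Xi)^2-\tr\Xi]$.
By Jensen's inequality, $x^2-x\le\la k^2$, and hence $x\le1+k\sqrt\la$.
This suffices if $k\ge\la^{-1/3}$.

Next, $1/\Xi_{11}$ is at least $\la$ plus the squared distance of the first row of $R_0$ from the span of the others.
That squared distance is distributed as $\chi^2_{k-h+1}/k$.
Therefore $x\le k\,\Ex[\la k/(\la k+\chi_1^2)]\le k\sqrt{\pi\la k/2}$, which suffices if $k<\la^{-1/3}$.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:attain}}.\ \
Fix a group in which (\ref{eqn:pred}) is used.
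Let $\Om$ and $\Gamma'$ be the common values of $\Om_i$ and $\Gamma_i$ in the group, and let $\Delta'$ be the group average of $\Delta_i$.
Write the matrix with rows $e_i^\top$ as $\sqrt{m'}\,G\Om^{1/2}$, and define $H$ and $Q$ as in Lemma \ref{lem:fit}.
Put
$$
B=\Om^{-1/2}\Si^{1/2},\qquad R_0=k^{-1/2}R_h\Si^{-1/2},
$$
and let $P$ be the orthogonal projection onto $\row(R_0)$.
Then $\|B\|\le1$ and $\|B\|_F^2=k\Gamma'$.
The matrix $R_0$ is as in Lemma \ref{lem:ridge}, and it is independent of $(G,H,\widehat\Si)$.

After multiplication on the right by $(m'\Si)^{-1/2}$, the matrices of corrections of our predictor and of the Bayes predictor become $[A]_LR_0$ and $GB$.
Since $R_0=R_0P$, (\ref{eqn:regret}) gives
\begin{align}
k(\Gamma'-\Delta')&=\Ex\|GB(I-P)\|_F^2+\Ex\|[A]_LR_0-GBP\|_F^2\nonumber\\
&=(1-h/k)\,k\Gamma'+\Ex\|[A]_LR_0-GBP\|_F^2 .
\label{eqn:pyth}
\end{align}

To bound the last term, let
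$$
A_1=H(H^\top H)^{-1}-Q,\quad A_2=\Si^{1/2}\widehat\Si^{-1}\Si^{1/2}-I,\quad
\widehat\Xi=\{R_0(I+A_2)R_0^\top+\la I\}^{-1}.
$$
Applying Lemmas \ref{lem:fit} and \ref{lem:rho}(1) to the two fits, we get $\Ex\rho(A_1)+\Ex\rho(A_2)\le Ck\eta'$.
From (\ref{eqn:pred}), $A=(Q+A_1)BR_0^\top\widehat\Xi$.
Put $A_0=QBR_0^\top\Xi$.
Then $\|A_0\|\le1/(2\sqrt\la)\le L-1$, and the resolvent identity gives
$$
A-A_0=A_1BR_0^\top\widehat\Xi-QB(R_0^\top\Xi R_0)A_2R_0^\top\widehat\Xi .
$$
We have $\|R_0^\top\Xi R_0\|\le1$, and $\|\widehat\Xi\|\le1/\la$ because $I+A_2$ is positive definite.
By (\ref{eqn:rho}),
$$
\rho(A-A_0)\le2\la^{-2}(1+\|R_0\|^2)\{\rho(A_1)+\rho(A_2)\}.
$$
We now use Lemma \ref{lem:rho}(2), the independence of $R_0$ and $(A_1,A_2)$, and the standard bound $\Ex\|R_0\|^4\le C$ (Vershynin, 2018, Theorem 4.4.5).
They yield
$$
\Ex\|([A]_L-A_0)R_0\|_F^2\le C\la^{-3}k\eta'.
$$
Moreover, $\|R_0^\top\Xi R_0-P\|_F^2=\la^2\tr\Xi^2\le\la\tr\Xi$.
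So Lemmas \ref{lem:ridge} and \ref{lem:fit} give
$$
\Ex\|A_0R_0-QBP\|_F^2\le2k\la^{1/3},\qquad \Ex\|(Q-G)BP\|_F^2\le2k\eta'.
$$
Inserting these three bounds in (\ref{eqn:pyth}), with $\la=(\eta')^{3/10}$, we obtain
$$
\Delta'\ge(h/k)\Gamma'-C(\eta')^{1/10}.
$$
This also holds in the groups where the sample means are used, because there $\Delta'=0$ and either $h=0$ or $\eta'>1/2$.
The average of $\eta'$ over the groups, with weights $m'/m$, is $\eta$.
The stated inequality follows by Jensen's inequality.
Since $\Delta$ is bounded below and every $\Delta_i\le1$, each $\Delta_a$ is bounded below, which is stability.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:cond}}.\ \
We integrate by parts as in the van Trees inequality (Gill and Levit, 1995), but in a direction that depends on the data.
After a common rescaling of the covariates, we may assume that $\|X_{(t)}\|\le1$ for all $t$ and $\|U^+\|\le\xi$.
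Take
$$
\Psi=\psi I,\qquad \Si=(I+\tau\ell\ell^\top)^{-1},\qquad \beta_t=\gamma_t/\ell_t,
$$
where $0<\psi\le1$ and $\tau=(\kappa-1)/(4k)$.
Let $\ell_1,\ldots,\ell_k$ be independent with density $2\sin^2(\pi x)$ on $[1,2]$, and let $\gamma=(\gamma_1^\top,\ldots,\gamma_k^\top)^\top\sim\Nc_s(0,I)$ be independent of $\ell$.
Then $\cond(\Si)\le\kappa$.
Denote this prior density by $\varpi$.
In this proof, expectations are taken over both the prior and the data.

Fix $a$, and write $d=d_a$, $d^*=d_a^*$ and $r_a=k^{-1}\Ex|\Si^{-1/2}(d-d^*)|^2$.
With $\ep=\xi Nk/\sqrt\tau$, we shall show that
\begin{equation}
r_a\ge1-(f+1)/k-n_a\psi-C(\ep/\psi)^{1/2}.
\label{eqn:ra}
\end{equation}
We may assume that $r_a\le1$.
Then
\begin{equation}
\Ex|d|^2+\tau\Ex(\ell^\top d)^2=\Ex[d^\top\Si^{-1}d]\le4k .
\label{eqn:4k}
\end{equation}

Let $P_0$ be the orthogonal projection onto the null space of $R$.
Put $u=P_0d/|P_0d|$, with $u=0$ if $P_0d=0$, and put $w=U^+Wu$.
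Both are functions of the data only, and $Uw=Wu$ because $\Pi^\top Wu=0$.
A dot denotes the derivative in $(\ell,\gamma)$ along $(u,w)$, with the data held fixed.
Since $E\ell=W\ell-U\gamma$, the derivative of $E\ell$ is zero.
Thus the term $\tau|E\ell|^2$ in (\ref{eqn:dens}) does not contribute to the score $\mathcal S$, the derivative of $\log(p_\tau\varpi)$ along $(u,w)$.
The prior vanishes on the boundary of $[1,2]^k$ and has Gaussian tails in $\gamma$.
So integration by parts for fixed data gives
\begin{equation}
\Ex|P_0d|=\Ex[u^\top d]=-\Ex[(\ell^\top d)\,\mathcal S].
\label{eqn:ibp}
\end{equation}

We next bound $\mathcal S$.
From $\ell_t\ge1$ and $\|X_{(t)}\|\le1$, it follows that
$$
|w|\le\xi(\|E\|_F+|\gamma|),\qquad |\dot\beta|\le|w|+|\gamma|,\qquad
\|\dot E\|_F^2+\sum_i|\dot e_i|^2\le|\dot\beta|^2 .
$$
Also, $\dot\Om_i=\dot\Si=-\tau\Si(u\ell^\top+\ell u^\top)\Si$ and $\Si\ell=\ell/(1+\tau|\ell|^2)$, so that $\|\dot\Om_i\|\le2$.
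Put $V^2=\sum_i|\Om_i^{-1}e_i|^2$.
Differentiating (\ref{eqn:dens}) and the prior, we get
$$
|\mathcal S|\le\nu+|\dot\beta|(\|E\|_F+V)+V^2+\sum_i\tr\Om_i^{-1}+|\gamma||w|+2\pi\Big\{\sum_t\cot^2(\pi\ell_t)\Big\}^{1/2}.
$$
Since $\Si\preceq I$, $\Om_i\succeq\psi I$ and $s\le Nk$, the $L^4$ norms of $\|E\|_F$, $|\gamma|$ and $\sqrt\psi\,V$ are at most $C\sqrt{Nk}$.
Also, $\Ex\cot^2(\pi\ell_t)=1$.
Hence $(\Ex\mathcal S^2)^{1/2}\le C\xi Nk/\psi$.
By (\ref{eqn:4k}), (\ref{eqn:ibp}) and the Cauchy--Schwarz inequality, $\Ex|P_0d|\le C\sqrt k\,\ep/\psi$.

Because $\Si^{-1}\succeq I$, we have
$$
kr_a\ge\Ex|P_0(d-d^*)|^2\ge\Ex|P_0d^*|^2-2\Ex[|P_0d|\,|d^*|].
$$
Given the parameters, $d^*$ is independent of $P_0$, which has rank $k-f$.
Moreover, $d^*$ is centered normal with covariance $\Si\Om_a^{-1}\Si\preceq I$, and this matrix has the eigenvalue $1/(1+n_a\psi)$ on $\ell^\perp$.
Thus $\Ex|P_0d^*|^2\ge(k-f-1)/(1+n_a\psi)$.
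By H\"older's inequality,
$$
\Ex[|P_0d|\,|d^*|]\le(\Ex|P_0d|)^{1/2}(\Ex|d|^2)^{1/4}(\Ex|d^*|^4)^{1/4}\le Ck(\ep/\psi)^{1/2}.
$$
This proves (\ref{eqn:ra}).

By (\ref{eqn:regret}), the supremum in the theorem is at least the average of the $r_a$.
Put $\bar n=N/m$.
If $\bar n\ep\le1$, the choice $\psi=(\bar n\ep)^{1/3}/\bar n$ shows that the supremum is at least $1-(f+1)/k-C(\bar n\ep)^{1/3}$.
If $\bar n\ep>1$, this is trivially true.
Since $\tau\ge\kappa/(8k)$, we have $(\bar n\ep)^2\le8\xi^2k^3N^4/(m^2\kappa)$, and the theorem follows.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:ci}}.\ \
We may assume that $|\ell|=1$.
Put $u=R\ell$ and $x=\sqrt{n_a}\,\ell^\top(\bar y_a-\theta_a)$.
Then $(u,x)\sim\Nc_{f+1}(0,(\ell^\top\Si\ell)I)$.
So, for $f\ge1$, Student's interval is valid and has the stated value of $\Lambda$.

For the lower bound, take $\Psi=I$ and $\Si=I-(1-\sigma^2)\ell\ell^\top$, and give $\beta$ the prior $\Nc_s(0,I)$.
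Let the columns of $\Pi_1$ and $\ell_\perp$ be orthonormal bases of $\col(U)$ and $\ell^\perp$.
The data are equivalent to $(\zeta,u)$, where
$$
\zeta=(z_1,\ldots,z_m,\ W\ell_\perp,\ \Pi_1^\top W\ell).
$$
Write each error $\ep_{ij}$ as its component orthogonal to $\ell$ plus $\sigma\ell$ times an independent standard normal variable.
We then see that $(\zeta,u/\sigma,x/\sigma)$ is centered normal.
As $\sigma\to0$, its covariance converges to that of a vector $\zeta_0$ together with $f+1$ standard normal variables independent of $\zeta_0$ and of each other.

The covariance of $\zeta_0$ is nonsingular.
Indeed, its last block $\Pi_1^\top\sum_t\ell_tU_t\beta_t$ is nondegenerate because no $\ell_t$ is zero, and the other blocks are jointly nondegenerate given $\beta$.
Let $q_\sigma$ denote the density of $(\zeta,u/\sigma,x/\sigma)$ and its marginals.
Writing $\phi_f$ and $\phi$ for standard normal densities, we have pointwise
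\begin{equation}
q_\sigma(\zeta,u',x')\to q_0(\zeta)\phi_f(u')\phi(x'),\qquad q_\sigma(\zeta,u')\to q_0(\zeta)\phi_f(u'),
\label{eqn:q}
\end{equation}
where $q_0>0$ is the density of $\zeta_0$.

Let $\mathcal I$ be valid with $\Lambda=\Lambda(\mathcal I)<\infty$, and put $\mathcal J=\sqrt{n_a}(\ell^\top\bar y_a-\mathcal I)$.
This interval depends only on $(\zeta,u)$.
It satisfies $\Ex|\mathcal J|\le\Lambda\sigma$ and $P(x\notin\mathcal J)\le\alpha$.
If $f=0$, Fatou's lemma and (\ref{eqn:q}) give $|\mathcal J|=0$ for almost every $\zeta$.
Since $(\zeta,x)$ has a joint density, the coverage is then zero, which is a contradiction.

For $f\ge1$, we use the classical device of approximating the invariant prior for a scale parameter; see Kiefer (1957).
Let $\mu$ be the distribution with density $1/\{\sigma\log(1/\delta)\}$ on $[\delta^2,\delta]$, where $0<\delta<1$, and put
$$
g_1=\int\sigma^{-f-1}q_\sigma(\zeta,u/\sigma)\,\mu(d\sigma),\qquad
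g_2=\int\sigma^{-f-1}q_\sigma(\zeta,u/\sigma,x/\sigma)\,\mu(d\sigma).
$$
For any constant $A>0$,
$$
\Lambda+A\alpha\ge\int\{1_{x\in\mathcal J}\,g_1+A\,1_{x\notin\mathcal J}\,g_2\}\,dx\,du\,d\zeta
\ge\int\min(g_1,Ag_2)\,dx\,du\,d\zeta .
$$
Restrict the last integral to $u=\delta^te$ with $1<t<2$ and $|e|=1$, and substitute $x=\delta^tx'$ and $r=\delta^t/\sigma$.
The restricted integral is
$$
\int\min\Big\{\int r^fq_{\delta^t/r}(\zeta,re)\,dr,\ \ A\int r^fq_{\delta^t/r}(\zeta,re,rx')\,dr\Big\}\,dx'\,de\,dt\,d\zeta ,
$$
where $de$ is surface measure (counting measure if $f=1$) and $r$ ranges over $[\delta^{t-1},\delta^{t-2}]$.
As $\delta\to0$, this range increases to $(0,\infty)$.
Applying (\ref{eqn:q}) and Fatou's lemma to the inner and outer integrals, we obtain
$$
\Lambda+A\alpha\ge\int\min\{\Ex[\chi_f],\,Ag(x')\}\,dx',\qquad g(x')=\Ex[\chi_f\,\phi(\chi_fx')].
$$
Here $g$ is the density of Student's variable with $f$ degrees of freedom divided by $\sqrt f$.
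It is symmetric and decreasing in $|x'|$.
Take $c=t_{f,\alpha/2}/\sqrt f$ and $A=\Ex[\chi_f]/g(c)$.
The right side then equals $2c\,\Ex[\chi_f]+A\alpha$, and hence $\Lambda\ge2c\,\Ex[\chi_f]$.
\hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{AMM} Acero, W., Morales, D. and Molina, I. (2026). Pseudo empirical best prediction of multiple characteristics in small areas. arXiv:2603.10136.
\bibitem{BBS} Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.}, {\bf 207}, 425--517.
\bibitem{BHF} Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, {\bf 83}, 28--36.
\bibitem{CW} Ch\'etelat, D. and Wells, M.T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. {\it Ann. Statist.}, {\bf 40}, 3137--3160.
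\bibitem{DDB} Datta, G.S., Day, B. and Basawa, I. (1999). Empirical best linear unbiased and empirical Bayes prediction in multivariate small area estimation. {\it J. Statist. Plann. Inference}, {\bf 75}, 269--279.
\bibitem{EM} Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. {\it Biometrika}, {\bf 59}, 335--347.
\bibitem{FN} Foroushani, A.A. and Nkurunziza, S. (2023). A note on improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. arXiv:2311.13140.
\bibitem{FH} Fuller, W.A. and Harter, R.M. (1987). The multivariate components of variance model for small area estimation. In {\it Small Area Statistics}, 103--123. Wiley.
\bibitem{GL} Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, {\bf 1}, 59--79.
\bibitem{GJ} Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. {\it Machine Learning}, {\bf 18}, 131--148.
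\bibitem{GP} Guillemin, V. and Pollack, A. (1974). {\it Differential Topology}. Prentice-Hall.
\bibitem{IK} Ito, T. and Kubokawa, T. (2018). Empirical best linear unbiased predictors in multivariate nested-error regression models. arXiv:1804.09940.
\bibitem{Ki} Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\it Ann. Math. Statist.}, {\bf 28}, 573--601.
\bibitem{PR} Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, {\bf 85}, 163--171.
\bibitem{PP} Preinerstorfer, D. and P\"otscher, B.M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. {\it Econometric Theory}, {\bf 32}, 261--358.
\bibitem{TK} Tsukuma, H. and Kubokawa, T. (2015). A unified approach to estimating a normal mean matrix in high and low dimensions. {\it J. Multivariate Anal.}, {\bf 139}, 312--328.
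\bibitem{Ve} Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\bibitem{XJ} Xie, R. and Johnstone, I.M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
\bibitem{Ze} Zellner, A. (1963). Estimators for seemingly unrelated regression equations: some exact finite sample results. {\it J. Amer. Statist. Assoc.}, {\bf 58}, 977--992.
\bibitem{ZK} Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\end{thebibliography}

\end{document}
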